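# A SHORT PROOF OF THE LIMITING BEHAVIOR OF THE PROJECTIVE SCALING TRAJECTORIES FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Monteiro's theorem on the projective scaling trajectories. The linear program is in Karmarkar's standard form, with a constraint matrix of full row rank, a positive feasible point and optimal value zero. It may be degenerate. Every trajectory converges to an explicitly characterized optimal solution, every relative interior point of the optimal face is such a limit, and the limit determines the direction of approach. We also recover the convergence of the dual estimates and the limit of the trajectories when the optimal value is positive. The proof consists of a known first integral, one elementary lemma applied twice, and the Pythagorean theorem. It does not invoke parametrized barrier problems, the duality or strict complementarity theorems, or the implicit function theorem.

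**1. Introduction.** Let $A$ be an $(m\times n)$-matrix of rank $m$, let $c\in\mathbf R^n$, and write $e$ for the vector of ones. Karmarkar's projective scaling algorithm [9] addresses the problem

$$\text{(P)}\qquad \min\{c^Tw \mid Aw=0,\ e^Tw=1,\ w\geqslant 0\}$$

when it has a positive feasible point and its optimal value $r^*$ is zero. The search directions of the algorithm form a vector field, whose integral curves are the projective scaling trajectories. We ask where these curves end and from which direction they arrive.

Bayer and Lagarias [4] showed that the curves are radial projections of the affine scaling trajectories of the homogeneous problem

$$\text{(HP)}\qquad \min\{c^Tx\mid Ax=0,\ x\geqslant 0\}.$$

Megiddo and Shub [11] and Shub [14] studied the approach to the optimal vertex in the nondegenerate case. Monteiro [12] answered both questions without nondegeneracy. His main result is reproved here as Theorem 4.1 (convergence) together with Theorem 4.3 and Corollary 4.1 (direction). We also reprove its companions, Theorems 4.2 and 5.1. These five statements carry the same numbers as in [12].

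The proof in [12] identifies an affine scaling trajectory with the minimizers of a family of barrier problems and determines when those minimizers exist. It then proves boundedness and convergence in objective value, and quotes strict complementarity. For the limits of the paths and of their derivatives it refers to the arguments of Adler and Monteiro [1]. Witzgall, Boggs, and Domich [17] gave another analysis of degenerate affine scaling trajectories.

The shortest alternatives known to us come from work on central paths. Güler, Roos, Terlaky, and Vial [6] give an elementary treatment of the limit point, and Güler [5] treats the derivatives. Stoer and Wechs [15] and Halická [7] rescale a primal-dual system and apply the implicit function theorem. When $r^*=0$, problem (HP) has no central path, but its trajectories can be recast as infeasible paths of the kind studied in [15]. That route yields analyticity at the boundary, which we do not claim. It requires the existence of the primal-dual path, bounds derived from a strictly complementary pair, and a reformulation of the system whose Jacobian is nonsingular in the limit.

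Our argument uses homogeneity in place of these steps. Along an affine scaling trajectory $x(t)$ of (HP), the sum $\sum_j a_j/x_j(t)$ is *constant* for each optimal $a$. Lemma 3.1 turns this fact into convergence of $x(t)$ and identifies the limit. The same lemma then applies to the vector with components $1/(tx_j(t))$. The existence of both limiting centers and their strict complementarity are obtained along the way. One inequality, (3.3), passes from these limits to the dual estimates, and the tangent follows by linear algebra. The only results we assume, beyond calculus and linear algebra, are the existence, uniqueness and continuation of solutions of a smooth differential equation.

Several ingredients are borrowed. The first integral (2.5) is the Legendre transform linearization of [4]; see also Alvarez, Bolte, and Brahic [3]. Lemma 3.1 puts the classical analytic center argument (McLinden [10]; see also [6], where it likewise yields strict complementarity) in a form modeled on Opial's lemma [13]. The orthogonal decomposition behind (3.3) is standard in interior point analysis, and comparing a step with a chord is akin to the use of the ideal direction by Allamigeon, Dadush, Loho, Natura, and Végh [2]. Formula (3.4) is the weighted least squares relation underlying the limiting direction in [1] and [12]. Our contribution is the reduction of the whole theorem to these few steps.

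In §2 we define the trajectories and derive the first integral. The limits for (HP) are found in §3. They are transferred to (P) in §4 for $r^*=0$ and in §5 for $r^*>0$.

**2. Related results.** Products, quotients and powers of vectors are taken componentwise, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. An index set used as a subscript selects components of a vector or columns of a matrix. Put

$$\begin{aligned}
L&=\{h\in\mathbf R^n\mid Ah=0\}, & S&=\{x\in L\mid x\geqslant 0\},\\
S_I&=\{x\in L\mid x>0\}, & W_I&=\{w\in S_I\mid e^Tw=1\}.
\end{aligned}$$

Thus $L^\perp$ is the range of $A^T$. The hypotheses below are those of [12], and they are in force throughout.

ASSUMPTION 2.1. (a) $r^*\geqslant 0$. (b) $W_I\neq\varnothing$. (c) $\operatorname{rank}A=m$.

By (a), $c^Tx\geqslant 0$ on $S$, so the optimal set of (HP) is the cone $S_O=\{a\in S\mid c^Ta=0\}$. Let $B$ be the union of the supports of its members, and let $N$ be the complement of $B$. If $r^*>0$, then $B=\varnothing$. If $r^*=0$, then $B\neq\varnothing$ and the optimal face of (P) is $\{a\in S_O\mid e^Ta=1\}$.

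Adding suitable members of $S_O$ gives $\bar a\in S_O$ with $\bar a_B>0$. If $h\in L$ and $h_N=0$, then $\bar a\pm\varepsilon h\in S$ for small $\varepsilon>0$, which forces $c^Th=0$. Hence

$$S_O=\{a\mid A_Ba_B=0,\ a_B\geqslant 0,\ a_N=0\}.\tag{2.1}$$

For $x\in S_I$, the affine dual estimates and the affine scaling field are

$$y^E(x)=(AX^2A^T)^{-1}AX^2c,\qquad z^E(x)=c-A^Ty^E(x),\qquad \Phi(x)=x^2z^E(x).$$

The estimates do not change when $x$ is multiplied by a positive number, and

$$\Phi(x)\in L,\qquad z^E(x)-c\in L^\perp.\tag{2.2}$$

The projective scaling field on $W_I$ is $\xi(w)=\Phi(w)-(e^T\Phi(w))w$. Karmarkar's algorithm moves along $-\xi$.

As in [12], a *projective scaling path* is a curve $w=x/e^Tx$, where $x\colon(0,\bar\mu)\to S_I$ solves $\dot x=\mu^{-2}\Phi(x)$ and the dot stands for $d/d\mu$. The quotient rule gives the relation of Bayer and Lagarias,

$$\dot w=\frac{\dot x-(e^T\dot x)w}{e^Tx}=\frac{e^Tx}{\mu^2}\,\xi(w).\tag{2.3}$$

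Fix $\mu^0\in(0,\bar\mu)$ and let $x^0$ be the value of $x$ there. In the time variable $t=1/\mu-1/\mu^0$, the equation for $x$ reads

$$\frac{dx}{dt}=-\Phi(x),\qquad x|_{t=0}=x^0.\tag{2.4}$$

As $\mu\to0$, we have $t\to\infty$ and $\mu t\to1$.

PROPOSITION 2.1. *Let $x^0\in S_I$ and $q=(x^0)^{-1}$. The solution $x=x(t)$ of* (2.4) *exists in $S_I$ for all $t\geqslant0$ and satisfies*

$$h^Tx^{-1}=q^Th+t\,c^Th\qquad\text{for all }h\in L.\tag{2.5}$$

*In particular,*

$$q^Tx+t\,c^Tx=n,\qquad (x^0)^Tx^{-1}=n+t\,c^Tx^0.\tag{2.6}$$

PROOF. By (2.2), $\Phi$ is a smooth vector field on the open subset $S_I$ of $L$. Along a solution, $d(x^{-1})/dt=z^E(x)$, and $h^Tz^E(x)=c^Th$ for $h\in L$. Integration gives (2.5), and the choices $h=x$ and $h=x^0$ give (2.6). Since $c^Tx\geqslant0$, it follows that

$$\frac{x^0}{n+t\,c^Tx^0}\leqslant x\leqslant nx^0.\tag{2.7}$$

On bounded intervals of $t\geqslant 0$ the solution therefore stays in a compact subset of $S_I$, so it continues for all $t\geqslant0$. □

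Thus every $x^0\in S_I$ generates a projective scaling path. This path covers the entire forward orbit of $-\xi$ from $x^0/e^Tx^0$, because $dw/dt=-(e^Tx)\xi(w)$ by (2.3) and $\int_0^\infty e^Tx\,dt=\infty$ by (2.7).

**3. Homogeneous affine scaling trajectories.** The primal limit and the dual limit both come from the following lemma.

LEMMA 3.1. *Let $v(t)>0$, $t\geqslant1$, be a bounded curve in $\mathbf R^n$ whose cluster points as $t\to\infty$ lie in a set $K$ of nonnegative vectors. Suppose that*

$$\lambda(a)=\lim_{t\to\infty}a^Tv(t)^{-1}$$

*exists and is finite for each $a\in K$. Let $J$ be the union of the supports of the members of $K$. Then $v(t)$ converges to a point $v^*$ with support $J$ and $\lambda(v^*)=|J|$. This point is the unique maximizer of*

$$g(a)=\sum_{j\in J}\ln a_j-\lambda(a)\qquad\text{over }\{a\in K\mid a_J>0\}.$$

PROOF. Let $v^*$ be any cluster point. Given $j\in J$, choose $a\in K$ with $a_j>0$. The ratio $a_j/v_j(t)\leqslant a^Tv(t)^{-1}$ stays bounded as $t\to\infty$, so $v_j^*>0$. Hence $v^*$ has support $J$. Computing $\lambda$ along a sequence on which $v(t)\to v^*$, we get $\lambda(a)=\sum_{j\in J}a_j/v_j^*$ for all $a\in K$. Therefore $\lambda(v^*)=|J|$ and, for $a\in K$ with $a_J>0$,

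$$g(v^*)-g(a)=\sum_{j\in J}\left(\frac{a_j}{v_j^*}-1-\ln\frac{a_j}{v_j^*}\right).$$

This is positive unless $a=v^*$. So every cluster point is the unique maximizer of $g$, and the bounded curve converges. □

We now apply the lemma to the flow. Only statement (a) below is needed for Theorem 4.1.

THEOREM 3.1. *Let $x=x(t)$ solve* (2.4) *with $x^0\in S_I$, and put $q=(x^0)^{-1}$ and $s=(tx)^{-1}$. The following hold as $t\to\infty$.*

(a) *$x\to x^*\in S_O$, where $x_N^*=0$ and $x_B^*$ is the unique solution of*

$$\max\Big\{\sum_{j\in B}\ln a_j-q_B^Ta_B\ \Big|\ A_Ba_B=0,\ a_B>0\Big\}.\tag{3.1}$$

(b) *$s\to z^*=c-A^Ty^*$, where $z_B^*=0$ and $(y^*,z_N^*)$ is the unique solution of*

$$\max\Big\{\sum_{j\in N}\ln z_j\ \Big|\ A_N^Ty+z_N=c_N,\ A_B^Ty=c_B,\ z_N>0\Big\}.\tag{3.2}$$

(c) *$(y^E(x),z^E(x))\to(y^*,z^*)$.*

(d) *$t^2\Phi(x)$ tends to a vector $d$ with $d_N=(z_N^*)^{-1}$. Two solutions whose limits $x^*$ are positive multiples of each other have the same $d$.*

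PROOF. (a) By the first identity in (2.6), $x$ is bounded and $0\leqslant c^Tx\leqslant n/t$. Its cluster points therefore lie in $S_O$. For $a\in S_O$, relation (2.5) says that $a^Tx^{-1}=q^Ta$ for all $t$. Lemma 3.1, with $K=S_O$ and $\lambda(a)=q^Ta$, gives (a) in view of (2.1). It also gives $q^Tx^*=|B|$.

(b) By the second identity in (2.6), $s$ is bounded for $t\geqslant1$. By (a), $s_B\to0$, and by (2.5), $h^Ts\to c^Th$ for every $h\in L$. So the cluster points of $s$ lie in

$$K=\{z\geqslant0\mid z-c\in L^\perp,\ z_B=0\}.$$

For each $z\in K$, the first identity in (2.6) yields

$$z^Ts^{-1}=t\,z^Tx=t\,c^Tx=n-q^Tx\ \longrightarrow\ n-|B|=|N|.$$

Lemma 3.1 applies with the constant function $\lambda=|N|$. It gives $|J|=|N|$, and $J\subseteq N$, so $J=N$. Hence $s$ converges to the unique maximizer of $\sum_{j\in N}\ln z_j$ over $\{z\in K\mid z_N>0\}$. Since $A^T$ is injective, this is (b).

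(c) Abbreviate $y^E=y^E(x)$ and $z^E=z^E(x)$. By (2.2), $z^*-z^E\in L^\perp$ and $t\Phi(x)-x+x^*\in L$. Multiply the first vector by $tx=s^{-1}$ and divide the second by $x$. The resulting vectors

$$\frac{z^*-z^E}{s}\qquad\text{and}\qquad\frac{z^E}{s}-e+\frac{x^*}{x}$$

are still orthogonal. By the Pythagorean theorem, the first is no longer than their sum:

$$\left\|\frac{z^*-z^E}{s}\right\|\leqslant\left\|\frac{x^*}{x}+\frac{z^*}{s}-e\right\|.\tag{3.3}$$

The $j$th component on the right is $x_j^*/x_j-1$ for $j\in B$ and $z_j^*/s_j-1$ for $j\in N$. Each tends to zero, by (a) and (b). Since $s$ is bounded, $z^E\to z^*$. Injectivity of $A^T$ then gives $y^E\to y^*$.

(d) Put $p=t^2\Phi(x)=z^E/s^2$. By (b) and (c), $p_N\to(z_N^*)^{-1}$, which settles the case $B=\varnothing$. Otherwise, select rows of $A$, forming a matrix $\bar A$, so that the rows of $\bar A_B$ are a basis of the row space of $A_B$. Since $z_B^E=A_B^T(y^*-y^E)$, we have $p_B=X_B^2\bar A_B^T\eta$ for some $\eta$. Solving $\bar Ap=0$ for $\eta$ gives

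$$p_B=-X_B^2\bar A_B^T\big(\bar A_BX_B^2\bar A_B^T\big)^{-1}\bar A_N\,p_N,\tag{3.4}$$

where the right side is read as zero if $A_B=0$. The matrix multiplying $p_N$ is continuous in $x_B>0$ and is unchanged when $x_B$ is multiplied by a positive number. As $x_B\to x_B^*>0$, both assertions follow. □

**4. The projective scaling trajectories when $r^*=0$.** In this section $r^*=0$. Then $B\neq\varnothing$, so the limit in Theorem 3.1(a) is nonzero and the map $x\mapsto x/e^Tx$ is smooth there.

THEOREM 4.1 (Monteiro). *Suppose $r^*=0$, and let $w(\mu)$ be a projective scaling path through $w^0\in W_I$. Then*

$$\lim_{\mu\to0}w(\mu)=\frac{x^*}{e^Tx^*},$$

*where $x_N^*=0$ and $x_B^*$ is the unique solution of*

$$\max\Big\{\sum_{j\in B}\Big(\ln a_j-\frac{a_j}{w_j^0}\Big)\ \Big|\ A_Ba_B=0,\ a_B>0\Big\}.$$

*The vector $x^*$ is optimal for* (HP) *and the limit is optimal for* (P). *Conversely, each point in the relative interior of the optimal face of* (P) *is the limit of some projective scaling path.*

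PROOF. The path is the radial projection of a solution of (2.4) with $x^0=\kappa w^0$ for some $\kappa>0$. The substitution $a\mapsto\kappa a$ turns (3.1) into the problem displayed above, up to an additive constant. Theorem 3.1(a) thus gives $x\to\kappa x^*\in S_O$, which proves everything except the converse.

Let $\bar w$ lie in the relative interior of the optimal face, so that $\bar w_B>0$ and $\bar w_N=0$. Choose any $\hat q>0$ with $\hat q_B=\bar w_B^{-1}$. Since $S_I$ is a cone, it contains a point $x^1$ so large that $\hat c=\hat q-(x^1)^{-1}\geqslant0$. The cost $\hat c$ satisfies Assumption 2.1, so we may apply Proposition 2.1 with this cost and the starting point $x^1$. At $t=1$ we obtain $x^0\in S_I$ with

$$h^T(x^0)^{-1}=\hat q^Th\qquad\text{for all }h\in L.$$

Now start from $x^0$ with the original cost $c$. On the feasible set of (3.1), the objective equals $\sum_{j\in B}(\ln a_j-a_j/\bar w_j)$, which is largest at the feasible point $a_B=\bar w_B$. The path generated by $x^0$ therefore converges to $\bar w$. □

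We turn to the dual of (P),

$$\text{(D)}\qquad\max\{\rho\mid A^Ty+\rho e+z=c,\ z\geqslant0\}.$$

Todd and Burrell [16] attach to $w\in W_I$ the dual feasible point

$$\hat y(w)=y^E(w),\qquad\hat\rho(w)=\min_jz_j^E(w),\qquad\hat z(w)=z^E(w)-\hat\rho(w)e.$$

From here on, $(y^*,z^*)$ is the pair in Theorem 3.1(b). By (3.2), it does not depend on the path.

THEOREM 4.2 (Monteiro). *Suppose $r^*=0$. Along any projective scaling path, $(\hat y,\hat\rho,\hat z)\to(y^*,0,z^*)$ as $\mu\to0$, and this limit is optimal for* (D).

PROOF. The affine estimates at $w=x/e^Tx$ equal those at $x$, so they tend to $(y^*,z^*)$ by Theorem 3.1(c). Also $\hat\rho\to\min_jz_j^*=0$, because $B\neq\varnothing$. The limit is feasible for (D). It is optimal because multiplying the equations of (D) by an optimal solution of (P) shows that every feasible $\rho$ is at most zero. □

THEOREM 4.3 (Monteiro). *Suppose $r^*=0$, and let $w(\mu)$ be a projective scaling path with limit $w^*$. As $\mu\to0$, $\dot w(\mu)$ converges to a positive multiple of a vector $\delta$ with $\delta_N=(z_N^*)^{-1}$. The vector $\delta$ depends on the path only through $w^*$.*

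PROOF. Since $\mu t\to1$, Theorem 3.1(d) gives $\dot x=\mu^{-2}\Phi(x)\to d$, and $d$ is determined by $w^*$. By (2.3), $\dot w\to\delta/\sigma$, where $\delta=d-(e^Td)w^*$ and $\sigma=\lim e^Tx>0$. Finally, $\delta_N=d_N$ because $w_N^*=0$. □

The direction $\delta$ is nonzero unless $N=\varnothing$. In that case $z^*=0$, so $c\in L^\perp$ and all paths are constant.

COROLLARY 4.1 (Monteiro). *Suppose that $r^*=0$ and that* (P) *has exactly one optimal solution. Let $\tilde A$ be $A$ with the row $e^T$ appended. Then all projective scaling paths have the same asymptotic direction $\delta$, namely*

$$\delta_N=(z_N^*)^{-1},\qquad\delta_B=-\big(\tilde A_B^T\tilde A_B\big)^{-1}\tilde A_B^T\tilde A_N\delta_N.$$

PROOF. Theorem 4.3 gives $\delta_N$, and $\tilde A\dot w=0$ gives $\tilde A_B\delta_B=-\tilde A_N\delta_N$. If $\tilde A_Bh_B=0$, then by (2.1) the point $w^*+\varepsilon(h_B,0)$ is optimal for small $\varepsilon$, so $h_B=0$. Thus $\tilde A_B$ has independent columns, and the formula follows. □

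**5. The projective scaling trajectories when $r^*>0$.** Here $x(t)\to0$, and the limit of $w$ is read from $s$ instead. The arithmetic-geometric mean inequality replaces the convexity theorem of Imai [8] used in [12].

THEOREM 5.1 (Monteiro). *Suppose $r^*>0$. As $\mu\to0$, every projective scaling path converges to the unique minimizer over $W_I$ of Karmarkar's potential function*

$$P(w)=n\ln c^Tw-\sum_{j=1}^n\ln w_j.$$

PROOF. Since $B=\varnothing$, Theorem 3.1(b) gives $s\to z^*>0$. Hence

$$w(\mu)=\frac{s^{-1}}{e^Ts^{-1}}\ \longrightarrow\ w^*=\frac{(z^*)^{-1}}{e^T(z^*)^{-1}}\in W_I.$$

For any $u\in W_I$ we have $c^Tu=\sum_jz_j^*u_j\geqslant n\big(\prod_jz_j^*u_j\big)^{1/n}$, that is,

$$P(u)\geqslant n\ln n+\sum_{j=1}^n\ln z_j^*.$$

Equality holds exactly when the products $z_j^*u_j$ are all equal, which means $u=w^*$. □

**References**

[1] Adler, I. and Monteiro, R. D. C. (1991). Limiting Behavior of the Affine Scaling Continuous Trajectories for Linear Programming Problems. *Math. Programming* **50** 29–51.

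[2] Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L. A. (2022). Interior Point Methods Are Not Worse than Simplex. arXiv:2206.08810.

[3] Alvarez, F., Bolte, J. and Brahic, O. (2004). Hessian Riemannian Gradient Flows in Convex Programming. *SIAM J. Control Optim.* **43** 477–501.

[4] Bayer, D. A. and Lagarias, J. C. (1989). The Nonlinear Geometry of Linear Programming, I and II. *Trans. Amer. Math. Soc.* **314** 499–581.

[5] Güler, O. (1994). Limiting Behavior of Weighted Central Paths in Linear Programming. *Math. Programming* **65** 347–363.

[6] Güler, O., Roos, C., Terlaky, T. and Vial, J.-Ph. (1995). A Survey of the Implications of the Behavior of the Central Path for the Duality Theory of Linear Programming. *Management Sci.* **41** 1922–1934.

[7] Halická, M. (2001). Two Simple Proofs for Analyticity of the Central Path in Linear Programming. *Oper. Res. Lett.* **28** 9–19.

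[8] Imai, H. (1988). On the Convexity of the Multiplicative Version of Karmarkar's Potential Function. *Math. Programming* **40** 29–32.

[9] Karmarkar, N. (1984). A New Polynomial-Time Algorithm for Linear Programming. *Combinatorica* **4** 373–395.

[10] McLinden, L. (1980). An Analogue of Moreau's Proximation Theorem, with Application to the Nonlinear Complementarity Problem. *Pacific J. Math.* **88** 101–161.

[11] Megiddo, N. and Shub, M. (1989). Boundary Behavior of Interior Point Algorithms in Linear Programming. *Math. Oper. Res.* **14** 97–146.

[12] Monteiro, R. D. C. (1991). Convergence and Boundary Behavior of the Projective Scaling Trajectories for Linear Programming. *Math. Oper. Res.* **16** 842–858.

[13] Opial, Z. (1967). Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings. *Bull. Amer. Math. Soc.* **73** 591–597.

[14] Shub, M. (1987). On the Asymptotic Behavior of the Projective Rescaling Algorithm for Linear Programming. *J. Complexity* **3** 258–269.

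[15] Stoer, J. and Wechs, M. (1999). On the Analyticity Properties of Infeasible-Interior-Point Paths for Monotone Linear Complementarity Problems. *Numer. Math.* **81** 631–645.

[16] Todd, M. J. and Burrell, B. P. (1986). An Extension of Karmarkar's Algorithm for Linear Programming Using Dual Variables. *Algorithmica* **1** 409–424.

[17] Witzgall, C., Boggs, P. T. and Domich, P. D. (1990). On the Convergence Behavior of Trajectories for Linear Programming. *Contemp. Math.* **114** 161–187.
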